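# Lower Bounds for the Min Necessary Edge Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a cheapest edge whose removal decreases the maximum s-t flow. Gonshorovitz solved it with $O(|V|)$ max flow computations. We give two lower bounds, each valid for directed and for undirected networks.

The first bound is unconditional and holds in a two-party model that includes his algorithm. The edges are split between two computationally unbounded parties. They may call a flow procedure on any network they build with $O(|V|)$ vertices and polynomially bounded numbers, and may exchange $O(|V|)$ words per call. Deterministic algorithms need $\Omega(|V|)$ calls, which is tight, and randomized algorithms need $\Omega(|V|/\log|V|)$ calls.

The second bound concerns running time on sparse networks. We show that the necessary edges of a network can spell out the truth table of any Boolean circuit. Consequently, an algorithm running in time $|V|^{2-\epsilon}B^{O(1)}$ for $B$-bit capacities would give an exponential speedup for satisfiability of unrestricted circuits. A deterministic algorithm running in time $|V|^2B^{O(1)}/(\log |V|)^{\omega(1)}$ would prove $\mathbf{NEXP}\not\subseteq\mathbf{P}/\mathrm{poly}$.

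## 1 Introduction

An edge of a flow network is *necessary* if deleting it decreases the maximum $s$-$t$ flow. The following problem was studied by Gonshorovitz [11].

**Definition 1 (Min Necessary Edge Problem).** *Given a network $G=(V,E)$ with terminals $s,t$, integral capacities and integral removal costs, find a necessary edge of least removal cost.*

Testing the edges one by one takes $|E|$ max flow computations, and the algorithm of [11] takes $O(|V|)$. We ask whether this number can be reduced further. For minimum cuts in undirected and in directed graphs, classical bounds of about $|V|$ computations have been reduced substantially [6, 16]. Moreover, one computation suffices to find all the edges that lie in some minimum $s$-$t$ cut [20].

A lower bound on the number of computations must limit what happens between them, since otherwise an algorithm could compute the flows by itself. The application in [11] suggests such a limit. There, edges are money transfers between bank accounts. Suppose that the transfers are recorded by two banks. Each bank may process its own records in any way, and the two have access to a common flow procedure.

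In a *split network*, Alice holds some of the edges and Bob holds the rest. The vertex sets of the two parts are public. Their intersection contains $s$ and $t$ and is called the *boundary*. Let $n=\Theta(|V|)$ be a size parameter, and let $U=n^\kappa$ for an arbitrary integer constant $\kappa\ge2$.

**Definition 2 (Two-Party Flow Algorithm).** *The parties have unlimited computational power, and public coins if the algorithm is randomized. They take steps of two kinds.*

1. *In a message, one party sends $\lceil\log_2 n\rceil$ bits. The charge is 1.*
2. *In a call of width $w$, Alice builds a directed network $H_A$ and Bob builds a directed network $H_B$, each as an arbitrary function of what that party knows. The two networks have $w$ vertices in common. Edges have integral capacities and integral costs per unit of flow. In each network, the total capacity and the total absolute cost are at most $U$. The procedure finds an integral minimum cost circulation in $H_A\cup H_B$ and shows each party the flow on its own edges. The charge is $w$.*

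*The kind of the next step, its sender or width, and the final output are determined by the coins and the earlier messages. The output must be correct (with probability at least $2/3$ in the randomized case) for every rule by which the procedure chooses among optimal circulations. The charge of the algorithm is its worst case total charge.*

A max flow computation is a special case of a call: Alice adds a return edge of cost $-1$ and sufficient capacity. The parties can pass to residual graphs, contract vertices, sample or reweight edges, and attach gadgets. Only the common vertices of a call are charged.

## 2 Results

The algorithm of [11] fits in this model.

**Proposition 3** *Consider directed split networks with $n$ vertices, $b$ boundary vertices, and polynomially bounded size, capacities and removal costs. For sufficiently large $\kappa$, a deterministic two-party flow algorithm solves min necessary edge with $O(n)$ calls of width at most $b+2$ and total charge $O(nb)$.*

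Our first result is that this is optimal up to a constant factor.

**Theorem 4** *Let $\log_2 n\le b\le n$. There is a split graph with $\Theta(n)$ vertices, $\Theta(nb)$ edges, $\Theta(b)$ boundary vertices and removal costs in $\{1,2\}$ such that, for min necessary edge on this graph with polynomially bounded capacities:*

1. *Every deterministic two-party flow algorithm has charge $\Omega(nb)$.*
2. *Every randomized two-party flow algorithm has charge $\Omega(nb/\log n)$.*

*The graph can be taken directed or undirected. The constants depend only on $\kappa$.*

Thus a deterministic algorithm that uses calls of width $O(b)$, and $O(b)$ messages per call, makes $\Omega(n)$ calls. For $b=n$ this covers calls on arbitrary networks with $O(n)$ vertices. For $b=\lceil\log_2n\rceil$ it applies to graphs with only $O(n\log n)$ edges.

Theorem 4 does not bound the running time of an ordinary algorithm. For that purpose we give a second construction. A *circuit* has gates of fan-in two that compute arbitrary Boolean functions. Its size counts both inputs and gates.

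**Theorem 5** *For every circuit $C$ with $\ell$ inputs, size $\sigma$ and depth $d$, there is a network with $\Theta(\sigma+2^\ell)$ vertices, $O(\sigma+\ell2^\ell)$ edges and capacities $O(\sigma^26^d)$ that has an edge $e_x$ for each $x\in\{0,1\}^\ell$, such that $e_x$ is necessary if and only if $C(x)=1$. The network can be taken directed or undirected, and can be built with $O(\sigma+\ell2^\ell)$ arithmetic operations.*

**Theorem 6** *Consider min necessary edge on networks with $n$ vertices, $O(n)$ edges and $B$-bit capacities, in either the directed or the undirected case.*

1. *If it can be solved in time $n^{2-\epsilon}B^{O(1)}$ for some $0<\epsilon<1$, then satisfiability of circuits with $v$ inputs and size $\sigma$ can be decided in time $2^{(1-\epsilon/2)v}\sigma^{O(1)}$. If this running time is achieved only for capacities $n^{O(1)}$, the conclusion still holds for circuits of depth $O(v)$.*
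2. *If it can be solved deterministically in time $n^2B^{O(1)}/(\log n)^{\omega(1)}$, then $\mathbf{NEXP}\not\subseteq\mathbf{P}/\mathrm{poly}$. This holds even if the algorithm may call a procedure that returns an arbitrary integral maximum flow, and pays only for writing the input of each call.*

Maximum flow can be computed in almost linear time [7]. Hence part 1 applies to any algorithm that runs in the time of $|V|^{1-\delta}$ max flow computations, for a constant $\delta>0$.

We do not close the logarithmic gap for randomized algorithms in Theorem 4, and we do not determine the running time on dense networks.

## 3 Related Work

Necessary edges are also called *vital* edges. Ausiello et al. [3] computed the loss of flow caused by every edge of an undirected graph with $O(|V|)$ max flow computations. Baswana and Bhanja [5] did so for directed graphs. They also proved space lower bounds for sensitivity oracles, and observed that $|V|-1$ cuts may be needed to cover the vital edges. Their example for the latter is a path, which is solved by one flow. We know of no earlier lower bound on the number of flow computations for this problem.

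Gholizadeh and Jiang [9] and van den Brand, Song and Weng [24] gave two-party protocols for minimum cost flow with $\tilde O(|V|^{1.5})$ bits. Simulating each call by these protocols would give a lower bound of only about $\sqrt{|V|}$ calls. Instead we certify the answer to each call. Short two-party certificates for the max flow value appear in Bachrach et al. [4]. Against randomized algorithms we need certificates that are also almost unique. We obtain them from random weights, as in the isolation lemma [19]. Our counting argument is in the spirit of Ta-Shma's proof of that lemma [23], and uses Minty's parametrization of monotone relations [18].

Abboud, Vassilevska Williams and Yu [2] proved a quadratic lower bound for single-source max flow in sparse directed graphs under the Strong Exponential Time Hypothesis; see also [14]. The special case of Theorem 6(1) for CNF formulas should essentially be credited to them. Abboud et al. [1] based the hardness of edit distance on branching programs, and showed that large polylogarithmic savings would imply lower bounds against $\mathbf{NC}^1$. Theorem 6 follows their approach but reaches unrestricted circuits. The price is that capacities have polylogarithmically many bits for circuits of polynomial size. Simulating gates by geometrically growing capacities goes back to the $\mathbf P$-completeness of max flow [10, 15]. Here a single network represents all inputs of the circuit at once.

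## 4 General Background

We allow parallel edges. For a directed network $D$, let $F_D(u,v)$ be the maximum flow value from $u$ to $v$, and let $c_D(S)$ be the total capacity of the edges leaving $S$. We use the max-flow min-cut theorem, and the fact that a circulation has minimum cost exactly when its residual graph has no negative cycle.

A *rectangle* is a product of a set of inputs of Alice and a set of inputs of Bob. We need two results from complexity theory.

**Theorem 7 (Razborov [21])** *There are constants $0<\alpha\le1$ and $\delta>0$ such that for all large $N$ there are distributions $\mu_0$ on disjoint pairs and $\mu_1$ on intersecting pairs of subsets of $\{1,\dots,N\}$ satisfying $\mu_1(R)\ge\alpha\mu_0(R)-2^{-\delta N}$ for every rectangle $R$.*

**Theorem 8 (Williams [25])** *Let $h$ be superpolynomial. Suppose that for every $k$, unsatisfiability of circuits with $v$ inputs and $v^k$ gates can be recognized nondeterministically in time $2^v\,\mathrm{poly}(v^k)/h(v)$. Then $\mathbf{NEXP}\not\subseteq\mathbf{P}/\mathrm{poly}$.*

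Both of our constructions produce a directed network $D$ with sources $a_1,\dots,a_q$, a sink $t$ without outgoing edges, and a threshold $K>0$. We call $a_i$ *weak* if $F_D(a_i,t)<K$. We turn $D$ into an instance of our problem by adding a vertex $s$, in one of two ways.

- The directed network $G$ consists of $D$ and, for every $i$, edges $(s,a_i)$ and $e_i=(a_i,t)$ of capacity $K$.
- The undirected network $G'$ has edges $\{s,v\},\{u,v\},\{u,t\}$ of capacity $c$ for every edge $(u,v)$ of $D$ of capacity $c$. For every $i$ it also has edges $\{s,a_i\}$ and $e_i=\{a_i,t\}$ of capacity $2K$.

Both devices are known. The first is used for dynamic flows in [13, 22], and the second is the standard reduction to undirected flow [17].

**Lemma 9** *In both $G$ and $G'$, the edge $e_i$ is necessary if and only if $a_i$ is weak.*

**Proof** Let $S$ be a set of vertices of $D$ with $t\notin S$, and consider the cut $S\cup\{s\}$. Its capacity in $G$ is $qK+c_D(S)$. In $G'$, the three edges replacing $(u,v)$ contribute $3c$ if $u\in S$ and $v\notin S$, and contribute $c$ otherwise. So its capacity in $G'$ is $2qK+c(D)+2c_D(S)$, where $c(D)$ is the total capacity of $D$.

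In both networks $S=\emptyset$ gives a minimum cut. Deleting $e_i$ subtracts $K$, respectively $2K$, from exactly the cuts with $a_i\in S$. Hence the minimum decreases if and only if some such $S$ has $c_D(S)<K$. $\square$

We give the edges $e_i$ removal cost 1 and all other edges removal cost 2. The edge from $s$ to $a_1$ lies in a minimum cut, so a necessary edge exists. The optimum is 1 if some source is weak, and 2 otherwise.

## 5 The Two-Party Model

### 5.1 The upper bound

**Proof (Proposition 3).** We first note that the parties can find a minimum $u$-$v$ cut with two calls and $O(b)$ messages. They add $u,v$ to the boundary and compute a maximum flow, whose value Alice announces. They then give every residual edge capacity $b+2$, and Alice joins every boundary vertex to a new private sink by a unit edge. A maximum flow from $u$ to this sink saturates exactly the unit edges of the boundary vertices reachable from $u$. Alice announces these vertices. Each party then finds its other reachable vertices alone.

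We now follow [11, Section 6.3]. The parties compute a maximum $s$-$t$ flow. An edge is *free* if it is neither empty nor saturated. Each party pushes flow around cycles of its own free edges until these edges form a forest. At most $2(n-1)$ free edges remain, and each is tested by one call in which it is deleted. Empty edges are not necessary.

By [11], a saturated edge $(u,v)$ is necessary exactly when its capacity exceeds $\lambda(u,v)=\min\{F(u,v),F(v,u)\}$, computed in the residual graph. The procedure of Cheng and Hu [8] finds all the values $\lambda$. It maintains a tree whose leaves are the vertices inserted so far and whose internal nodes are cuts. A new vertex $v$ descends to a leaf $u$ according to its side in each cut. A cut of value $\lambda(u,v)$ is then computed, and its place in the tree is determined by the cut values. A party that holds $v$ can perform the descent and announce $u$. So each insertion takes four calls and $O(b)$ messages, and the tree and its values are public.

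Finally, each party announces its cheapest necessary edge. $\square$

### 5.2 Certifying a call

Fix a call of width $w\le U$. For $z\in\mathbb Z^w$, consider the integral flows in $H_A$ that have net outflow $z$ at the common vertices and are conserved elsewhere. Let $\varphi_A(z)$ be their minimum cost, or $\infty$ if there are none. Let $f_A(z)$ be the lexicographically first flow attaining it. Define $\varphi_B(z)$ and $f_B(z)$ in the same way for $H_B$ and net outflow $-z$.

The function $\varphi=\varphi_A+\varphi_B$ is finite at $0$ and infinite outside $[-U,U]^w$. Let $M=2wU^4+1$. For $\rho\in\{1,\dots,U^3\}^w$, we say that $z$ is *$\rho$-optimal* if it minimizes
$$M\varphi(z)+\rho\cdot z .$$
Since $|\rho\cdot z|\le wU^4$ wherever $\varphi$ is finite, such a $z$ minimizes $\varphi$. Hence $f_A(z),f_B(z)$ is a legal answer to the call.

**Lemma 10** *Fix $w$ and $\rho$. There are certificates of $O(w\log U)$ bits, each naming a vector $z$, and two tests, one depending only on $H_A$ and one only on $H_B$, with the following property. If $z$ is $\rho$-optimal, exactly one certificate naming $z$ passes both tests. Otherwise none does.*

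**Proof** A party rejects if its value $\varphi_A(z)$ or $\varphi_B(z)$ is infinite, so assume both are finite. Multiply all costs by $M$. Then add $\rho_u-\rho_v$ to the cost of each edge $(u,v)$ of Alice, where $\rho$ is zero on her private vertices. This adds $\rho\cdot z$ to the cost of a flow with net outflow $z$. Therefore $z$ is $\rho$-optimal if and only if the residual graph of $f_A(z)+f_B(z)$ has no negative cycle under the new costs.

Neither party's residual graph has a negative cycle by itself, by the optimality of $f_A(z)$ and $f_B(z)$. For distinct common vertices $u,v$, let $d_A(u,v)$ and $d_B(u,v)$ be the distances in these two residual graphs. Finite distances have absolute value at most $MU+U^3$. Put
$$L_A=(w+1)d_A+1,\qquad L_B=(w+1)d_B+1,\qquad L=\min\{L_A,L_B\}.$$

A simple cycle that uses edges of both parties splits into paths between distinct common vertices, each path belonging to one party. So $z$ is $\rho$-optimal exactly when the lengths $\min\{d_A,d_B\}$ have no negative cycle. These lengths are integral, and a simple cycle on the common vertices has at most $w$ edges. It follows that all cycles have positive $L$-length if $z$ is $\rho$-optimal, and some cycle has negative $L$-length otherwise.

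A certificate is a triple $(z,p^A,p^B)$ of vectors in $\mathbb Z^w$. Let $p=\min\{p^A,p^B\}$, coordinatewise. Alice checks that for every common vertex $v$,
$$p^A_v=\min\Big\{0,\ \min_{u\ne v}\big(p_u+L_A(u,v)\big)\Big\}.$$
Bob checks the same equation with $p^B$ and $L_B$. For a given $z$, the accepted certificates are in bijection with the integral solutions of
$$p_v=\min\Big\{0,\ \min_{u\ne v}\big(p_u+L(u,v)\big)\Big\}\quad\text{for all }v.\tag{1}$$

If some cycle has negative $L$-length, then summing $p_v\le p_u+L(u,v)$ around it shows that (1) has no solution.

Suppose that all cycles are positive. Let $p^*_v$ be the least length of a walk ending at $v$, where the empty walk is allowed. Then $p^*$ solves (1), and every solution satisfies $p\le p^*$. Conversely, let $p$ be a solution. Start at $v$, and while the current coordinate of $p$ is nonzero, move to a vertex $u$ that attains the minimum in (1). No vertex repeats, since this would give a cycle of length zero. So $p_v$ is the length of a walk ending at $v$, and $p_v\ge p^*_v$. Hence the solution is unique.

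All entries of the accepted certificate have absolute value $U^{O(1)}$, which gives the bound on its length. $\square$

**Lemma 11** *For uniformly random $\rho$, the expected number of $\rho$-optimal vectors is at most $(1+2/U^2)^w$.*

**Proof** Suppose $z$ is $\rho$-optimal and $z'$ is $\rho'$-optimal. Adding the two inequalities that compare $z$ with $z'$ gives $(\rho-\rho')\cdot(z-z')\le0$. If also $\rho-z=\rho'-z'$, then $\|z-z'\|^2\le0$, so $z=z'$ and $\rho=\rho'$.

Thus the map $(\rho,z)\mapsto\rho-z$ is injective on the pairs in which $z$ is $\rho$-optimal. Its image has at most $(U^3+2U)^w$ elements, and there are $U^{3w}$ choices of $\rho$. $\square$

### 5.3 Transcripts

Consider an algorithm of charge at most $Q\le U$. Fix its coins and a sequence $\rho$ of $Q$ numbers from $\{1,\dots,U^3\}$. A call of width $w$ uses the next $w$ unused numbers.

A *transcript* lists, in order, the messages and one certificate for each call. An input is *consistent* with a transcript if the following holds: when every call is answered by $f_A(z),f_B(z)$ for the named $z$, the parties send the listed messages and accept the listed certificates.

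**Lemma 12**

1. *There are $n^{O(Q)}$ transcripts, and the inputs consistent with each one form a rectangle.*
2. *Every input is consistent with some transcript, and every such transcript describes a legal run on that input.*
3. *For every input and uniformly random $\rho$, the expected number of consistent transcripts is at most $e^{2/U}$.*

**Proof** The earlier part of a transcript determines the kind and the charge $w$ of the next step, and that step is recorded in $O(w\log n)$ bits. This gives the count. Alice can compute $f_A(z)$ from $H_A$ and $z$, so she can replay and check her whole side of a transcript alone. The same holds for Bob. This proves part 1.

By Lemma 10, the consistent transcripts correspond to the ways of choosing a $\rho$-optimal vector at each successive call. This proves part 2.

For part 3, we claim that a partial run with at most $Q'$ charge remaining has at most $(1+2/U^2)^{Q'}$ completions in expectation. A message has one continuation. By Lemma 11, a call of width $w$ has at most $(1+2/U^2)^w$ continuations in expectation, and all later steps use independent entries of $\rho$. The claim follows by induction on $Q'$. Finally, $(1+2/U^2)^Q\le e^{2/U}$. $\square$

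## 6 The Number of Max Flow Computations

### 6.1 The network

Alice and Bob hold matrices $x,y\in\{1,\dots,n\}^{n\times b}$. We build a network that compares them entry by entry through a boundary of size $O(b)$. The flow from source $a_i$ will fill all the exits except the $i$th, and so it will be tested only against the $i$th row of $y$.

Let $Y=nb+1$ and $K=nY$. Extend the matrices by $x_{i0}=Y-\sum_{j=1}^bx_{ij}$ and $y_{i0}=Y$. Give the indices $i$ distinct binary strings of length $\lceil\log_2n\rceil$, and let $i_k$ be the $k$th bit of the string of $i$.

The network $D$ has sources $a_1,\dots,a_n$, exits $u_1,\dots,u_n$, data vertices $h_0,\dots,h_b$, two address vertices $g_{k,0},g_{k,1}$ for each bit position $k$, and a sink $t$. For all $i,j,k$ it has the following edges.

| Edge | Capacity | Holder |
|---|---|---|
| $(a_i,h_j)$ | $x_{ij}$ | Alice |
| $(a_i,g_{k,1-i_k})$ | $K$ | Alice |
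| $(h_j,u_i)$ | $y_{ij}$ | Bob |
| $(g_{k,i_k},u_i)$ | $Y$ | Bob |
| $(u_i,t)$ | $Y$ | Bob |

**Lemma 13** *The source $a_i$ is weak if and only if $x_{ij}>y_{ij}$ for some $j\ge1$.*

**Proof** We show that
$$F_D(a_i,t)=(n-1)Y+\sum_{j=0}^b\min\{x_{ij},y_{ij}\}.$$

For each $i'\ne i$, send $Y$ units to $u_{i'}$ through the address vertex of a bit in which $i'$ differs from $i$. For each $j$, send $\min\{x_{ij},y_{ij}\}$ units to $u_i$ through $h_j$. The exit $u_i$ receives at most $\sum_{j=0}^bx_{ij}=Y$ units, so all this flow can continue to $t$.

Conversely, each exit other than $u_i$ passes at most $Y$ units. The address vertices that lead to $u_i$ are not reachable from $a_i$, and neither are the other sources. So $u_i$ receives flow only from the data vertices, and at most $\min\{x_{ij},y_{ij}\}$ units from $h_j$.

The sum in the formula is less than $Y$ exactly when some $x_{ij}>y_{ij}$, and this cannot happen for $j=0$. $\square$

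Form $G$ or $G'$ as in Section 4. Alice holds the two added edges at each source, and in $G'$ each party replaces its own edges. The boundary consists of $s$, $t$, the data vertices and the address vertices. The graph has the size stated in Theorem 4, and only its capacities depend on $x$ and $y$. By Lemmas 9 and 13, the optimum is 2 if and only if $x\le y$ entrywise.

### 6.2 The lower bound

**Proof (Theorem 4).** Let $Q$ be the charge of the algorithm. If $Q=\Omega(n^2)$ there is nothing to prove, so we may assume $Q\le U$ and use Lemma 12.

*Deterministic algorithms.* Fix any $\rho$. For each of the $n^{nb}$ matrices $x$, choose a transcript consistent with the input $(x,x)$. Its output is an edge of removal cost 2. If $(x,x)$ and $(x',x')$ have the same transcript, then $(x,x')$ and $(x',x)$ are consistent with it as well. The output is correct in every legal run, so $x\le x'$ and $x'\le x$. Hence the chosen transcripts are distinct. This gives $n^{O(Q)}\ge n^{nb}$, and so $Q=\Omega(nb)$.

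*Randomized algorithms.* Let $N=nb$, and let Alice and Bob hold sets of matrix positions. Alice puts $x_{ij}=2$ on her set and $x_{ij}=1$ elsewhere. Bob puts $y_{ij}=1$ on his set and $y_{ij}=2$ elsewhere. Then $x\le y$ exactly when the sets are disjoint.

Take $\alpha,\delta,\mu_0,\mu_1$ from Theorem 7, and let $\eta=\alpha/6$. A majority vote over a constant number of runs decides disjointness with error at most $\eta$. We now let $Q$ denote the charge of this repeated algorithm. Take $n$ large enough that $e^{2/U}\le1+\eta$.

Choose the coins and $\rho$ at random. For each input, call a consistent transcript *principal* if it chooses the lexicographically first $\rho$-optimal vector in every call. This is a legal rule for the procedure, so the principal transcript errs with probability at most $\eta$. By Lemma 12, the expected number of other consistent transcripts is at most $\eta$.

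Let $R_\tau$ be the rectangle of transcript $\tau$, and let $T$ be the set of transcripts that answer "disjoint". The preceding paragraph gives
$$\mathbf E\sum_{\tau\in T}\mu_0(R_\tau)\ge1-\eta,\qquad \mathbf E\sum_{\tau\in T}\mu_1(R_\tau)\le2\eta .$$
Summing Theorem 7 over $T$ and taking expectations,
$$2\eta\ \ge\ \alpha(1-\eta)-n^{O(Q)}2^{-\delta N}.$$
Since $\alpha(1-\eta)-2\eta\ge\alpha/2$, we get $Q=\Omega(N/\log n)$. $\square$

Note that the same bounds hold for the main subroutine of [11], which computes $\min\{F(u,v),F(v,u)\}$ for all pairs with $2(|V|-1)$ max flow computations. Add to $D$ the edges $(t,a_i)$ of capacity $K$, held by Alice. Then $a_i$ is weak exactly when $\min\{F(a_i,t),F(t,a_i)\}<K$.

## 7 The Running Time

### 7.1 Reduction from circuits

We first describe a bipartite graph of weighted *rows* and *columns*. A set of rows is *routable* if each of them can distribute its whole weight among its adjacent columns, with no column receiving more than its own weight. A row is *inside* a set $X$ of columns if all its neighbors are in $X$. By the max-flow min-cut theorem, a set of rows is routable if and only if, for every $X$, its rows inside $X$ weigh no more than $X$.

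Let $C$ be the circuit of Theorem 5. We call its inputs and gates *nodes*. In reverse topological order, define
$$P_g=1+3\sum_{h\text{ a successor of }g}P_h.\tag{2}$$
Then $P_g$ is the sum of $3^{j}$ over the directed paths that start at $g$, where $j\ge0$ is the length of the path. At most $2^j$ paths of length $j$ end at any given node. Hence $P_g\le\sigma\sum_{j\le d}6^j\le2\sigma6^d$.

Every node $g$ has two columns $(g,0)$ and $(g,1)$, each of weight $P_g$. There are three kinds of rows.

- A gate $g$ that applies a function $\psi$ to nodes $g',g''$ has four *rule rows* of weight $P_g$. The row for $(\beta,\gamma)\in\{0,1\}^2$ is adjacent to $(g',\beta)$, $(g'',\gamma)$ and $(g,\psi(\beta,\gamma))$.
- The *accepting row* has weight 1. It is adjacent only to $(o,1)$, where $o$ is the output node.
- For $x\in\{0,1\}^\ell$, the *input row* $I_x$ is adjacent to $(i,x_i)$ for every input node $i$. Its weight is $W=\sum_iP_i$, summed over the input nodes.

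Let $\mathcal F$ consist of the rule rows and the accepting row.

**Lemma 14** *The set $\mathcal F$ is routable. The set $\mathcal F\cup\{I_x\}$ is routable if and only if $C(x)=0$.*

**Proof** Consider $\mathcal F$, with or without one row $I_x$, and fix a set $X$ of columns. Let $s_g\in\{0,1,2\}$ be the number of columns of node $g$ in $X$. For a gate $g$, let $r_g$ be the number of its rule rows inside $X$. For an input node $g$, let $r_g=1$ if $I_x$ is present and inside $X$, and $r_g=0$ otherwise. The weight of the rows inside $X$ minus the weight of $X$ is
$$\Delta(X)=[(o,1)\in X]+\sum_gP_g(r_g-s_g),$$
where $[\cdot]$ denotes an indicator. We determine when $\Delta(X)>0$ is possible.

Call $g$ *double* if $s_g=2$. We always have $r_g\le4$, and $r_g=0$ when $s_g=0$. Therefore
$$r_g-s_g\le3-[g\text{ is double}].$$
If $g$ has no double predecessor, then $r_g\le\min\{1,s_g\}$, and so
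$$r_g-s_g\le-[g\text{ is double}].\tag{3}$$
Combining the two bounds with (2),
$$\Delta(X)\le1-\sum_{g\text{ double}}\Big(P_g-3\sum_{h\text{ a successor of }g}P_h\Big)=1-|\{g: g\text{ is double}\}|.$$

Suppose that $\Delta(X)>0$. Then no node is double. By (3), every term $P_g(r_g-s_g)$ is a nonpositive integer. Hence $(o,1)\in X$, and $r_g=s_g$ for every $g$.

We claim that whenever $(g,\gamma)\in X$, the row $I_x$ is present and $\gamma$ is the value of $g$ on $x$. We use induction in topological order. Note that $r_g=s_g=1$. If $g$ is an input node, then $I_x$ is present and inside $X$, so $\gamma=x_g$. If $g$ is a gate, one of its rule rows is inside $X$. By induction, $I_x$ is present and this row uses the true values of the predecessors. It therefore uses the true value of $g$, which must be $\gamma$. This proves the claim. Applying it to $(o,1)$ shows that $I_x$ is present and $C(x)=1$.

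Conversely, suppose that $I_x$ is present and $C(x)=1$. Let $X$ consist of the columns of the true values of all nodes. Then $r_g=s_g=1$ for all $g$, and $\Delta(X)=1$. $\square$

**Proof (Theorem 5).** Let $W_0$ be the total weight of $\mathcal F$, and let $K=W_0+W$. The network $D$ has a vertex for every row and every column, a source $a_x$ for every $x$, a vertex $r$ and a sink $t$. Its edges are as follows.

- The source $a_x$ has an edge of capacity $W_0$ to $r$, and an edge of capacity $W$ to $I_x$.
- The vertex $r$ has an edge to each row of $\mathcal F$, and each row has an edge to each adjacent column. The capacity of such an edge is the weight of its row.
- Each column has an edge to $t$ whose capacity is the weight of the column.

A flow of value $K$ from $a_x$ to $t$ exists exactly when $\mathcal F\cup\{I_x\}$ is routable. By Lemma 14, $a_x$ is weak exactly when $C(x)=1$. The network has $\Theta(\sigma+2^\ell)$ vertices and $O(\sigma+\ell2^\ell)$ edges, and its capacities are $O(\sigma^26^d)$. All weights are computed in one pass using (2). Lemma 9 now gives the directed and the undirected network. $\square$

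### 7.2 Consequences of a faster algorithm

**Proof (Theorem 6).** Let $C_0$ have $v\ge2$ inputs, size $\sigma$ and depth $d$. Put $\ell=\lceil v/2\rceil$ and
$$C(x)=\bigvee_{y\in\{0,1\}^{v-\ell}}C_0(x,y).$$
Build $C$ from one copy of $C_0$ for each $y$, with $v-\ell$ constant gates in each copy, and a balanced tree of OR gates. Its size is $O(2^{v/2}\sigma)$ and $\Omega(\ell2^\ell)$, and its depth is $O(d+v)$.

Theorem 5 gives a network with $n$ vertices, where $2^{v/2}\le n=O(2^{v/2}\sigma)$. It has $O(n)$ edges and capacities of $B=O(d+v+\log\sigma)$ bits. With the removal costs of Section 4, its optimum is 1 if and only if $C_0$ is satisfiable.

For part 1, note that $B=O(\sigma)$. The total running time is therefore $2^{(1-\epsilon/2)v}\sigma^{O(1)}$. If $d=O(v)$, the capacities in Theorem 5 are $O(n^2)\cdot2^{O(v)}=n^{O(1)}$.

For part 2, let $\sigma=O(v^k)$ and simulate the algorithm nondeterministically. At each call, guess an integral flow and a cut. Reject unless the flow is feasible and its value equals the capacity of the cut. This check takes time nearly linear in the length of the call. Accept if the algorithm outputs an edge of removal cost 2.

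Some branch passes all the checks, and every such branch is a correct run. So the simulation recognizes unsatisfiability. Since $\log_2 n\ge v/2$, it takes time $2^v\,\mathrm{poly}(v^k)/h(v)$ for a superpolynomial $h$ that does not depend on $k$. Theorem 8 completes the proof. $\square$

### 7.3 Statistical tables

The algorithm of [11] extends work of Gusfield [12] on tables of nonnegative numbers. The row sums, the column sums and some of the cells are published, and one asks for the minimum possible value of each suppressed cell. In the corresponding network, all edges between rows and columns have infinite capacity. Our reduction applies to this special case as well.

**Proposition 15** *For $C$ as in Theorem 5, there is a consistent table with $O(\sigma+\ell2^\ell)$ suppressed cells, all other cells being zero, that has a suppressed cell for each $x$ whose minimum possible value is positive if and only if $C(x)=1$.*

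**Proof** Take all the rows and columns of Section 7.1. For each $x$, add a column $J_x$ of weight $W$ adjacent to $I_x$. All rows together are routable: send each $I_x$ to $J_x$ and route $\mathcal F$ by Lemma 14. Add a slack row, adjacent to all columns, whose weight makes the total row weight equal to the total column weight. The weights are the published sums, and the adjacent pairs are the suppressed cells. Any routing of the other rows extends to a table by using the slack row.

If the cell $(I_x,J_x)$ is zero in some table, then $\mathcal F\cup\{I_x\}$ is routable in the original columns, so $C(x)=0$. If $C(x)=0$, route these rows in the original columns and send every other $I_{x'}$ to $J_{x'}$. This leaves the cell $(I_x,J_x)$ zero. $\square$
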